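# The Optimal Trade-off Between Data Redundancy and Training Time in Decentralized Learning with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding stores each training subset on several devices. This paper determines how much training time such redundancy can save in decentralized learning with stragglers, for smooth strongly convex losses with exact gradients. For every communication graph and every data placement, the minimax number of iterations is governed by how well the holders of each subset can integrate Lipschitz functions on the graph. We give a gossip-based method and a lower bound for all randomized first-order methods with unrestricted messages. They agree up to logarithmic factors when the degrees are bounded or the straggler probability $p$ is bounded away from one. We then find the best placement on every graph, up to these factors and a constant factor in storage. On a ring of $n$ devices with redundancy $d$ and condition number $\kappa\ge d^3$, the optimal number of iterations for accuracy $\epsilon$ is $\Theta\big((1+n/d^{3/2})\sqrt\kappa\,\ln(1/\epsilon)/(1-p)\big)$.

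## I. Introduction

Large training tasks are often shared among many edge devices. In decentralized learning there is no server, and a device exchanges messages only with its neighbors in a communication graph. Training is then delayed by the time that information needs to cross the graph. It is also delayed by stragglers, which are devices that temporarily fail to respond.

Gradient coding counters stragglers by storing the data redundantly and transmitting linear combinations of local gradients. With a server, exact codes [1] and approximate codes [2], [3] have been studied extensively. Without a server, coded gradients were combined with consensus steps in [4] for a fixed set of stragglers. For random stragglers, Li and Skoglund [5] proposed the gossip-based method GOCO, whose error bound decays as $1/\sqrt T$ to a constant floor. These works leave the basic design questions open: how much time can a given amount of redundancy save, and where should the copies be stored?

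Existing optimality results fall into two groups. In the first, each device has its own private loss, or all devices share one loss. Lower bounds of this type appear in [6], [7]. The rate $\sqrt{\kappa/\rho}\,\ln(1/\epsilon)$ is optimal over gossip matrices with spectral gap $\rho$ [7], [8], and it equals $n\sqrt\kappa\ln(1/\epsilon)$ on a ring. Later work adds delays, bandwidth limits and gradient noise [9]–[11]. The second group allows overlapping data, but has no graph to cross. In [12], nearly matching bounds on communication rounds are proved for machines that store additional random samples, drawn independently of the losses. In [13], a small common pool of data is used to speed up distributed solvers. To our knowledge, the optimal trade-off between redundancy and time was not known even for a ring.

In this paper, we answer both design questions with three results.

1. For every graph and every placement, we bound the minimax training time from above and below by the same quadrature error (Theorem 1).
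2. For every graph, we give an explicit formula for the best time under a storage budget, and a placement that attains it, up to the factors stated in the abstract (Theorem 2).
3. For rings with at least as many subsets as devices, we obtain the exact order (Theorem 3). At fixed accuracy, the optimal time with redundancy $d$ is
$$\Theta\left(\frac1{1-p}\Big[\sqrt\kappa+\frac nd\,\kappa^{1/3}+\frac n{d^{3/2}}\sqrt\kappa\Big]\right).$$

For ill-conditioned problems the speedup is therefore superlinear in $d$, and $n^{2/3}$ copies make a ring as fast, up to a constant, as one device that holds all the data.

The main technical step is the lower bound. The usual proof splits a chain of coordinates between two distant groups of devices [6], [7]. It fails when both halves of the chain are stored all over the network. We instead index the coordinates by vectors of local clocks, define each loss through a cone of monotone functions, and control the minimizer with a Cramér–Rao inequality.

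## II. System Model

The data consist of $m$ subsets. Subset $k$ has a loss $f_k:\mathbb R^N\to\mathbb R$ that is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $\kappa=L/\mu\ge2$. We write $\mathbb E_k$ for the average over $k\in[m]$, and $\operatorname{Var}_k a_k=\mathbb E_k\|a_k-\mathbb E_la_l\|^2$. The goal is to approximate
$$x^*=\arg\min_x f(x),\qquad f=\mathbb E_kf_k,$$
and the error of a point is $\delta(x)=f(x)-f(x^*)$.

The $n\ge2$ devices form a connected undirected graph with maximum degree $\Delta$ and shortest-path distance $\operatorname{dist}$. The closed ball of radius $r$ around $i$ is $B(i,r)$. A *placement* assigns to each subset $k$ a nonempty set $S_k$ of devices that store it. An arbitrary prescribed device $o$ must output the trained model. We put $B_R=B(o,R)$ for integers $R\ge0$.

Stragglers are modeled as in [5]. Let $I_i^t=1$ if device $i$ is not a straggler in iteration $t$, and $I_i^t=0$ otherwise. These variables are independent, and
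$$\Pr(I_i^t=1)=q=1-p>0.$$
We also put $\bar q=\min\{1,(\Delta+1)q\}$.

In each iteration, a nonstraggler selects a batch of points, using what it knew at the start of the iteration. It obtains the values and gradients of its stored losses at these points, and then sends messages to its neighbors. A straggler only receives and stores messages.

A *method* is any measurable rule for choosing the points, the messages and the output, given for every dimension $N$, with batch sizes bounded independently of $N$. Messages may have any length, and no linear-span condition is imposed. The devices know the graph, the placement, $p,L,\mu$ and the iteration number, and they may share a random seed.

## III. The Proposed Method

The proposed method, called gossip with **qu**adrature **co**ding (QUCO), has an encoding rule and a training procedure that apply to any placement. We also describe the placement to use when it can be chosen.

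**Encoding.** Fix a radius $R$. A *code* on $B_R$ is a family $w=(w_1,\dots,w_m)$ of probability vectors, with $w_k$ supported on $S_k\cap B_R$. Device $i$ has total weight $\bar w_i=\mathbb E_kw_{ki}$ and computes the encoded gradient
$$g_i(x)=\mathbb E_k\,w_{ki}\nabla f_k(x).$$
Thus $\sum_ig_i=\nabla f$. GOCO corresponds to the weights $w_{ki}=1/|S_k|$.

For a map $z$ on the devices, write $w_k(z)=\sum_iw_{ki}z_i$ and $\bar w(z)=\sum_i\bar w_iz_i$. Each $w_k$ is a quadrature rule that estimates $\bar w(z)$ from the holders of subset $k$. An *embedding* is a map $z$ from $B_R$ to a Euclidean space with $\|z_i-z_j\|\le\operatorname{dist}(i,j)$. The *quadrature error* of the placement is
$$\Gamma_R=\min_{\text{codes }w}\ \max_{\text{embeddings }z}\ \operatorname{Var}_kw_k(z).\tag{1}$$
We set $\Gamma_R=\infty$ if some subset has no holder in $B_R$. Note that $\Gamma_R$ is nonincreasing in $R$.

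QUCO uses a radius with $\Gamma_R<\infty$ and a code attaining (1). It also uses gossip weights $c_{ij}\ge0$ on the edges inside $B_{2R}$ such that, for all vectors $x_i$,
$$\operatorname{Var}_kw_k(x)\le\sum_{\{i,j\}}c_{ij}\|x_i-x_j\|^2,\qquad \sum_{\{i,j\}}c_{ij}\le\Gamma_R.\tag{2}$$
Lemma 1 shows that such weights exist.

**Training.** Training proceeds in epochs. Device $o$ keeps an anchor $\tilde x$, which is initially $0$. Fix a shortest-path tree of $B_{2R}$ rooted at $o$.

An epoch begins with three operations on this tree: $\tilde x$ is broadcast, the vectors $g_i(\tilde x)$ are summed, and their sum $\nabla f(\tilde x)$ is broadcast.

The devices then run $J=\lceil4\sqrt{\kappa(1+64\Gamma_R)}/q\rceil$ gossip iterations. Put $a_i=L\bar w_i+32L\sum_jc_{ij}$. Devices with $a_i=0$ only relay tree messages. Let $\theta_0=1$, and define $\theta_{t+1}>0$ by $(1-\theta_{t+1})/\theta_{t+1}^2=1/\theta_t^2$. Starting from $x_i^0=u_i^0=\tilde x$, the updates are
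$$\begin{aligned}
y_i^t&=(1-\theta_t)x_i^t+\theta_tu_i^t,\\
h_i^t&=g_i(y_i^t)-g_i(\tilde x)+\bar w_i\nabla f(\tilde x)+16L\sum_jc_{ij}(y_i^t-y_j^t),\\
x_i^{t+1}&=y_i^t-\frac{I_i^t}{a_i}h_i^t,\qquad u_i^{t+1}=u_i^t-\frac{qI_i^t}{\theta_ta_i}h_i^t.
\end{aligned}\tag{3}$$
A nonstraggler sends $(x_i^{t+1},u_i^{t+1})$ to its neighbors. While device $i$ straggles, $u_i$ is constant and $x_i-u_i$ is multiplied by known scalars. The device and its neighbors can therefore reconstruct its state when they next need it, and nobody waits during (3).

A fourth tree operation computes $\sum_i\bar w_ix_i^J$, which becomes the new anchor. Each tree operation is allotted
$$T_0=\big\lceil8\big(R+\ln(8|B_{2R}|)\big)/q\big\rceil$$
iterations. A device forwards a partial sum only after hearing from all its children. A device that missed a broadcast stays silent for the rest of the epoch. If $o$ does not obtain the final sum, it keeps the old anchor.

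**Team placement.** Fix an integer $2\le v\le n$. Among the devices not yet used, repeatedly select $v$ devices whose diameter in the graph is smallest, until fewer than $v$ remain. Call these sets *teams*. Every team member gets $\lceil m/v\rceil$ storage slots. Each team, independently of the others, assigns the $m$ subsets to distinct slots uniformly at random. Every subset thus has $\lfloor n/v\rfloor$ copies.

Several ingredients of QUCO are known. Gossip is viewed as gradient descent on a penalized loss in [14]. The correction at the anchor is that of [15], [16], and (3) is an accelerated coordinate descent step in the style of [17]. Without redundancy, (1) is the maximum variance embedding problem of [18], which relaxes the spread constant [19], and (2) is its dual. The team placement is a graph version of stratified sampling [20]. The new point is that, for overlapping data, the quantity (1) determines the training time.

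## IV. Theoretical Analysis

We begin with three definitions. Throughout, $c,C,\epsilon_0$ denote positive absolute constants, and $0<\epsilon\le\epsilon_0$.

**Definition 1** (Training time). For a fixed graph, placement and output device, $T^*$ is the least $T\ge1$ for which some method outputs, after $T$ iterations, a point $\hat x$ with $\mathbb E\,\delta(\hat x)\le\epsilon\,\delta(0)$ for all dimensions and all losses as in Section II.

**Definition 2** (Admissible pair). A map $z:B_R\to\mathbb R^r$ and a random vector $\xi\in\mathbb R^r$ form an *admissible pair* if

- (a) $|\langle z_i-z_j,\xi\rangle|\le1/2$ almost surely, for every edge $\{i,j\}$ inside $B_R$;
- (b) $\|\mathbb E\nabla h(\xi)\|^2\le\mathbb E\,h(\xi)^2$ for every smooth $h:\mathbb R^r\to\mathbb R$ with bounded gradient.

The *value* of the pair is $V=\min_w\operatorname{Var}_kw_k(z)$, where $w$ ranges over codes on $B_R$.

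A *cosine variable* has density $\cos^2(s/2)/\pi$ on $[-\pi,\pi]$. A vector of independent cosine variables satisfies (b). Indeed, integration by parts gives $\mathbb E\,\partial_lh(\xi)=\mathbb E[h(\xi)\tan(\xi_l/2)]$, and the variables $\tan(\xi_l/2)$ are orthonormal.

**Definition 3** (Local radii). For $2\le v\le n$, let $r_i$ be the least $r$ with $|B(i,r)|\ge v$, and let
$$H_R=\frac1v\sum_{i\in B_R}\frac1{r_i^2}.$$
Note that $r_i\ge1$ and $|r_i-r_j|\le\operatorname{dist}(i,j)$.

The theorems rest on six lemmas. The first two concern QUCO.

**Lemma 1.** If $\Gamma_R<\infty$ and $w$ attains (1), then weights satisfying (2) exist.

*Proof.* See Appendix A. ∎

**Lemma 2.** If an epoch starts with anchor $\tilde x$ and ends with anchor $\tilde x^+$, then $\mathbb E\,\delta(\tilde x^+)\le\frac57\delta(\tilde x)$.

*Proof.* See Appendix B. ∎

The next two lemmas give the lower bound.

**Lemma 3.** If $R\ge1$ and $\Gamma_R<\infty$, then some admissible pair on $B_R$ has value $V\ge c\,\Gamma_R/\ln n$.

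*Proof.* See Appendix C. ∎

**Lemma 4.** Let $R=\lceil6\bar qT^*\rceil$. Then $\Gamma_R<\infty$, and the value $V$ of every admissible pair on $B_R$ satisfies
$$12\,\bar q\,T^*\ge R\ge c\sqrt{\kappa(1+V)}\,\ln(1/\epsilon).$$

*Proof.* See Appendix D. ∎

The last two lemmas determine the smallest quadrature error that a storage budget allows.

**Lemma 5.** Let $m\ge n$. With probability at least $0.98$, the team placement satisfies $\Gamma_{9R}\le C/H_R$ for all output devices $o$ and all $R\ge r_o$.

*Proof.* See Appendix E. ∎

**Lemma 6.** If every device stores at most $m/(4v)$ subsets and $\Gamma_R<\infty$, then $R\ge r_o$ and $\Gamma_R\ge c/(H_{2R}\ln^2v)$.

*Proof.* See Appendix F. ∎

**Theorem 1** (Every placement). For every connected graph, placement, output device, $p<1$ and $\kappa\ge2$,
$$T^*\le\frac Cq\,\min_R\Big\{R+\ln|B_{2R}|+\sqrt{\kappa(1+\Gamma_R)}\Big\}\ln\frac1\epsilon,\tag{4}$$
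$$T^*\ge\frac c{\bar q}\,\min_R\Big\{R+\sqrt{\kappa\Big(1+\frac{\Gamma_R}{\ln n}\Big)}\,\ln\frac1\epsilon\Big\}.\tag{5}$$
QUCO attains (4) with one encoded gradient per device and iteration, and at most two vectors per message.

*Proof.* An epoch lasts $4T_0+J$ iterations. By Lemma 2, $\lceil\ln(1/\epsilon)/\ln(7/5)\rceil$ epochs suffice. Choosing the best $R$ gives (4).

For (5), apply Lemma 4 to the pair from Lemma 3. At $R=\lceil6\bar qT^*\rceil$, each of the two terms in braces is then at most $C\bar qT^*$. ∎

**Theorem 2** (The best placement). Consider any connected graph, and let $2\le v\le n\le m$. With probability at least $0.98$, the team placement satisfies
$$T^*\le\frac Cq\,\min_{R\ge r_o}\Big\{R+\ln n+\sqrt{\kappa\Big(1+\frac1{H_R}\Big)}\Big\}\ln\frac1\epsilon\tag{6}$$
for all $o,p,\kappa,\epsilon$ simultaneously. It stores at most $\lceil m/v\rceil$ subsets per device. Conversely, every placement with at most $m/(4v)$ subsets per device satisfies
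$$T^*\ge\frac c{\bar q}\,\min_{R\ge r_o}\Big\{R+\sqrt{\kappa\Big(1+\frac1{H_R\ln^3n}\Big)}\,\ln\frac1\epsilon\Big\}.\tag{7}$$

*Proof.* For (6), use the radius $9R$ in (4) and apply Lemma 5. For (7), insert Lemma 6 into (5) and rename $2R$ as $R$. ∎

**Theorem 3** (Rings). Let the graph be a ring, let $2\le v\le n\le m$, and put $d=n/v$. Let $T^\circ$ be the minimum of $T^*$ over placements with at most $\lceil m/v\rceil$ subsets per device. Then
$$\frac cq\Big[\frac nd\kappa^{1/3}+\Big(1+\frac n{d^{3/2}}\Big)\sqrt\kappa\,\ln\frac1\epsilon\Big]\le T^\circ\le\frac Cq\Big[\frac nd\kappa^{1/3}+\Big(1+\frac n{d^{3/2}}\Big)\sqrt\kappa\Big]\ln\frac1\epsilon.$$
The two sides have the same order for fixed $\epsilon$. If $\kappa\ge d^3$, they have the same order for all $\epsilon\le\epsilon_0$.

*Proof.* On a ring, $r_i=\lfloor v/2\rfloor$ and $\bar q\le3q$. Also $\sqrt{v^3/n}=n/d^{3/2}$.

For the upper bound, take $R=\lceil v\kappa^{1/3}\rceil$. Lemma 5 gives a placement with $\Gamma_{9R}\le Cv^3/\min\{R,n\}$. Since $\sqrt{\kappa v^3/R}\le v\kappa^{1/3}$ and $\ln|B_{18R}|\le CR$, the claim follows from (4).

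For the lower bound, fix a placement and take $R$ as in Lemma 4. If $v<16$, that lemma with $z=0$ suffices. Otherwise let $\ell=\lfloor v/16\rfloor$. Mark devices around the ring with consecutive gaps between $\ell$ and $2\ell$. For each mark $P$, let $\phi_P$ be the piecewise linear function that equals $1$ at $P$ and $0$ at the other marks. These functions sum to one.

Across an edge, only two of the functions change, each by at most $1/\ell$. Hence $z_i=\frac\ell{4\pi}(\phi_P(i))_P$ and a vector of independent cosine variables form an admissible pair.

Each $\phi_P$ is nonzero on fewer than $4\ell$ devices, which together store at most $4\ell\cdot2m/v\le m/2$ subsets. For any code, $w_k(\phi_P)$ therefore vanishes for at least half of the indices $k$, so
$$\operatorname{Var}_kw_k(\phi_P)\ge\tfrac12\bar w(\phi_P)^2.$$
Since $B_R$ holds all subsets, $|B_R|\ge v/2\ge8\ell$. At most $|B_R|/\ell+3\le2|B_R|/\ell$ of the numbers $\bar w(\phi_P)$ are nonzero, and they sum to one. By Cauchy–Schwarz,
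$$V\ge\frac{\ell^3}{64\pi^2|B_R|}\ge\frac{c\,v^3}{\min\{R,n\}}.$$
Lemma 4 now gives both $R\ge c\sqrt{\kappa(1+v^3/n)}\ln(1/\epsilon)$ and $R\ge c\sqrt{\kappa v^3/R}$. The second inequality implies $R\ge c\,v\kappa^{1/3}$. Since $R\le36qT^*$, the proof is complete. ∎

**Remark 1.** The ratio $\bar q/q$ is at most $\min\{1/q,\Delta+1\}$. Apart from this ratio, (4) and (5) differ only by logarithmic factors. For $\kappa\ge n^2$, taking $R=n$ shows that this gap is $O(\sqrt{\ln n})$.

**Remark 2.** On graphs of bounded degree, the factor $1/(1-p)$ appears in both bounds for every placement. Redundancy therefore does not remove the slowdown caused by independent stragglers on such graphs. Its benefit lies in reducing the cost of crossing the graph.

## V. Examples

This section evaluates the bounds for specific placements and graphs. All comparisons are analytical.

Consider a ring with $m=n$, an integer $v=n/d\ge16$, an integer $d$, and $\kappa\ge n^2$. For each placement below, $T^*=\Theta\big(A\sqrt\kappa\ln(1/\epsilon)/(1-p)\big)$.

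| Placement | Factor $A$ |
|---|---|
| One distinct subset per device | $n$ |
| Cyclic repetition, $S_k=\{k,\dots,k+d-1\}$ | $n$ |
| Fractional repetition, where device $i$ stores block $i \bmod v$ of $v$ equal blocks | $n/d$ |
| Team placement (with probability at least $0.98$) | $1+n/d^{3/2}$ |

The upper bounds follow from (4). In the first two rows $\Gamma_n\le n^2$, in the third row a code supported on one arc of $v$ devices gives $\Gamma_n\le v^2$, and the last row uses Lemma 5.

For the lower bounds, a scalar embedding divided by $2\pi$ is admissible together with a cosine variable. In the first two rows take $z_i=\operatorname{dist}(i,o)$. Then $|w_k(z)-z_k|\le n/16$, whereas $z_k$ has standard deviation at least $n/7$. In the third row let $z_i$ be the distance from $i$ to the nearest multiple of $v$. This map is constant on each $S_k$ and has standard deviation at least $v/7$. Lemma 4 gives these three bounds, and Theorem 3 gives the last.

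The last two rows both put one full copy of the data on each group of $v$ nearby devices. Ordering the copies independently gains the additional factor $\sqrt d$.

On a torus of fixed dimension $s$, we have $r_i\asymp v^{1/s}$ and $|B_R|\asymp\min\{R^s,n\}$. With $d=n/v$, Theorem 2 shows that the optimal time is, up to logarithmic factors,
$$\frac1{1-p}\Big[\sqrt\kappa+\Big(\frac nd\Big)^{1/s}\Big(\kappa^{1/(s+2)}+\sqrt{\kappa/d}\Big)\Big].$$

## VI. Conclusions

We characterized the training time of decentralized learning with replicated data and stragglers through a quadrature error on the communication graph. This gave a nearly optimal method for every placement, a nearly optimal placement for every graph, and the exact order on rings. The logarithmic gaps on general graphs remain open, as does the dependence on $p$ when degrees are large and $p$ tends to one. Our upper bounds assume exact subset gradients, so the optimal trade-off under the gradient noise allowed in [5] is also open.

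## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

[2] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[3] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[4] E. Atallah, N. Rahnavard, and Q. Sun, "CoDGraD: A code-based distributed gradient descent scheme for decentralized convex optimization," arXiv:2204.06344.

[5] C. Li and M. Skoglund, "Gradient coding in decentralized learning for evading stragglers," arXiv:2402.04193.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

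[8] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," NeurIPS, 2020.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[11] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[12] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595.

[13] M. Zhu and Y. Ye, "How a small amount of data sharing benefits distributed optimization and learning: The upside of data heterogeneity," arXiv:2208.09735.

[14] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

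[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

[16] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[17] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM J. Optim.*, 2015.

[18] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, 2006.

[19] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, 1998.

[20] S. Haber, "A modified Monte-Carlo quadrature," *Math. Comp.*, 1966.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[22] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

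[23] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[24] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," SODA, 2001.

[25] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, 2007.

## Appendix A: Proof of Lemma 1

The case $R=0$ is trivial. Otherwise, let $M$ and $L_{ij}$ be the symmetric matrices, indexed by $B_{2R}$, of the scalar quadratic forms $\operatorname{Var}_kw_k(x)$ and $(x_i-x_j)^2$. All of them annihilate the all-one vector, so we work on its orthogonal complement. Consider the semidefinite program
$$\max\{\operatorname{tr}(MZ):\ Z\succeq0,\ \operatorname{tr}(L_{ij}Z)\le1\text{ for all edges inside }B_{2R}\}.$$

A feasible $Z$ is the Gram matrix of a map under which every such edge has length at most one. Shortest paths between devices of $B_R$ stay inside $B_{2R}$, so this map restricts to an embedding of $B_R$. The value of the program is thus at most $\Gamma_R$.

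A small multiple of the identity is strictly feasible. Strong duality gives $c_{ij}\ge0$ with $\sum c_{ij}L_{ij}\succeq M$ and $\sum c_{ij}\le\Gamma_R$. Applying this matrix inequality to each coordinate yields (2).

## Appendix B: Proof of Lemma 2

For $X=(x_i)$, define
$$\Phi(X)=\mathbb E_k\sum_iw_{ki}\big[f_k(x_i)-\langle\nabla f_k(\tilde x)-\nabla f(\tilde x),x_i\rangle\big]+8L\sum_{\{i,j\}}c_{ij}\|x_i-x_j\|^2.$$
This function is convex and does not involve devices with $a_i=0$. In (3), $h^t=\nabla\Phi(y^t)$. The configuration $X^*$ with all entries equal to $x^*$ satisfies $\Phi(X^*)=f(x^*)$.

*From $\Phi$ to $f$.* Let $\bar x=\bar w(X)$ and $s_k=w_k(X)-\bar x$, so that $\mathbb E_ks_k=0$. Jensen's inequality, (2) and convexity give
$$\begin{aligned}
\Phi(X)&\ge\mathbb E_k\big[f_k(\bar x+s_k)-\langle\nabla f_k(\tilde x),s_k\rangle+8L\|s_k\|^2\big]\\
&\ge f(\bar x)+\mathbb E_k\big[\langle\nabla f_k(\bar x)-\nabla f_k(\tilde x),s_k\rangle+8L\|s_k\|^2\big]\\
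&\ge f(\bar x)-\frac1{32L}\mathbb E_k\|\nabla f_k(\bar x)-\nabla f_k(\tilde x)\|^2.
\end{aligned}$$
Smoothness and convexity imply $\mathbb E_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le2L\delta(x)$ for all $x$. Therefore
$$\tfrac78\delta(\bar x)\le\Phi(X)-\Phi(X^*)+\tfrac18\delta(\tilde x).\tag{8}$$

*The gossip iterations.* Write $\|X\|_a^2=\sum_ia_i\|x_i\|^2$. The choice of $a_i$ ensures that
$$\Phi(X+Y)\le\Phi(X)+\langle\nabla\Phi(X),Y\rangle+\tfrac12\|Y\|_a^2,\qquad\sum_ia_i\le L(1+64\Gamma_R).$$
Put $G_t=\sum_i\|h_i^t\|^2/a_i$. Conditionally on the past,
$$\mathbb E\,\Phi(x^{t+1})\le\Phi(y^t)-\frac q2G_t,$$
$$\frac{\theta_t^2}{2q^2}\mathbb E\|u^{t+1}-X^*\|_a^2=\frac{\theta_t^2}{2q^2}\|u^t-X^*\|_a^2+\theta_t\langle h^t,X^*-u^t\rangle+\frac q2G_t.$$
Since $\theta_t(X^*-u^t)=(1-\theta_t)(x^t-y^t)+\theta_t(X^*-y^t)$, convexity gives
$$\Phi(y^t)+\theta_t\langle h^t,X^*-u^t\rangle\le(1-\theta_t)\Phi(x^t)+\theta_t\Phi(X^*).$$
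Let $E_t=\mathbb E\,\Phi(x^t)-\Phi(X^*)$ and $D_t=\mathbb E\|u^t-X^*\|_a^2/(2q^2)$. The last three displays yield
$$\frac{E_{t+1}}{\theta_t^2}+D_{t+1}\le\frac{1-\theta_t}{\theta_t^2}E_t+D_t.$$
By the definition of $\theta_t$, this telescopes whatever the signs of the $E_t$. Moreover $1/\theta_{t+1}\ge1/\theta_t+1/2$, so $\theta_{J-1}\le2/J$. Using $\|\tilde x-x^*\|^2\le2\delta(\tilde x)/\mu$, we obtain
$$E_J\le\theta_{J-1}^2D_0\le\frac{4\kappa(1+64\Gamma_R)}{q^2J^2}\delta(\tilde x)\le\tfrac14\delta(\tilde x).$$
With (8), this gives $\mathbb E\,\delta(\bar w(x^J))\le\frac37\delta(\tilde x)$.

*The tree operations.* An operation finishes in time if, along every path between the root and a leaf, the devices are active one after another within the $T_0$ iterations. Such a path has at most $2R+1\le qT_0/2$ devices. By Chernoff's bound, it fails with probability at most
$$\Pr\big(\mathrm{Bin}(T_0,q)<qT_0/2\big)\le e^{-qT_0/8}\le\frac1{8|B_{2R}|}.$$
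All four operations therefore succeed with probability at least $1/2$. This event is independent of the stragglers during (3), and on its complement the anchor is unchanged. The expected contraction factor is at most $\frac12\cdot\frac37+\frac12=\frac57$.

## Appendix C: Proof of Lemma 3

The Gram matrices of embeddings with $z_o=0$ form a compact convex set. The quantity $\operatorname{Var}_kw_k(z)$ is linear in the Gram matrix and convex in $w$. By the minimax theorem, some embedding $z$ satisfies $\min_w\operatorname{Var}_kw_k(z)=\Gamma_R$.

Let $g$ be a standard Gaussian vector, let $\beta=1+\sqrt{2\ln(2n^2)}$, and define
$$\chi(g)=\min\Big\{1,\ \Big(\beta-\max_{\{i,j\}}|\langle z_i-z_j,g\rangle|\Big)_+\Big\},$$
where the maximum is over the edges inside $B_R$. The function $\chi$ is $1$-Lipschitz. By a union bound it equals one with probability at least $1/2$, so $\mathbb E\chi^2\ge1/2$.

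Let $\xi$ have density $\chi^2/\mathbb E\chi^2$ with respect to the law of $g$. For a unit vector $u$, Gaussian integration by parts and Cauchy–Schwarz give
$$\big|\mathbb E[\chi^2\partial_uh]\big|=\big|\mathbb E\big[h\chi\,(\chi\langle g,u\rangle-2\partial_u\chi)\big]\big|\le3\big(\mathbb E[h^2\chi^2]\big)^{1/2}.$$
Hence $\|\mathbb E\nabla h(\xi)\|^2\le18\,\mathbb E\,h(\xi)^2$. Also, $|\langle z_i-z_j,\xi\rangle|\le\beta$ on every edge. The pair $(z/(10\beta),5\xi)$ is therefore admissible, and its value is $\Gamma_R/(100\beta^2)$.

## Appendix D: Proof of Lemma 4

In Steps 1–4 we fix an arbitrary network, an integer $R\ge1$ with $\Gamma_R<\infty$, and an admissible pair on $B_R$ of value $V>0$. We translate $z$ so that $z_o=0$. By (a), $|\langle z_i,\xi\rangle|\le R/2$. Applying (b) to $h(\xi)=\langle z_i,\xi\rangle$ gives $\|z_i\|\le R/2$.

### Step 1: Clock vectors and cones

Let $K=R+1$ and $[s]=\min\{K,\max\{0,\lfloor s\rfloor\}\}$. Let $\tau$ be uniform on $[-2K,3K]$, and let each $\zeta_i$ have a smooth density supported in $[-1/4,1/4]$. These variables and $\xi$ are independent. Define the random *clock vector* $\omega$ by
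$$\omega_i=[\tau+\langle z_i,\xi\rangle+\zeta_i],\qquad i\in B_R.$$
Let $\nu$ be its law and $\Omega$ its finite support. The hard problem has one coordinate for each $\omega\in\Omega$, and device $i$ will need $\omega_i$ steps to discover that coordinate.

By (a), every $\omega\in\Omega$ satisfies
$$|\omega_i-\omega_j|\le1\quad\text{on all edges inside }B_R.\tag{9}$$
Write $\bot=(0,\dots,0)$ and $\top=(K,\dots,K)$. We have $\omega=\bot$ when $\tau\le-K$, and $\omega=\top$ when $\tau\ge2K$. Hence $\nu(\bot),\nu(\top)\ge1/5$.

In the space $L^2(\nu)$, let $\mathcal C_k$ be the closed convex cone of functions $y\ge0$ such that
$$y(\omega)\ge y(\omega')\quad\text{whenever }\omega_i\le\omega_i'\text{ for all }i\in S_k\cap B_R.$$
For $\eta\ge0$, the squared distance from $x$ to $\mathcal C_k+[-\eta,\eta]^\Omega$ is
$$D_k^\eta(x)=\min_{y\in\mathcal C_k}\mathbb E_\nu\big(|x-y|-\eta\big)_+^2.$$

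Let $i\in S_k\cap B_R$ and $A=\{\omega:\omega_i\le h\}$ for some $h\ge0$. Then
$$|x|\le\eta\text{ outside }A\quad\Longrightarrow\quad D_k^\eta(x)=D_k^\eta(x1_A).\tag{10}$$
Indeed, $y\in\mathcal C_k$ implies $y1_A\in\mathcal C_k$, and this replacement makes all terms outside $A$ vanish. Both sides of (10) thus equal $\min_{y\in\mathcal C_k}\mathbb E_\nu[1_A(|x-y|-\eta)_+^2]$.

### Step 2: The minimizer decays slowly

Put $\gamma=38/(\kappa-1)$ and $b=1_{\{\bot\}}$. Let $x^\eta$ minimize $\mathbb E_kD_k^\eta(x)+\gamma\|x-b\|_\nu^2$. We claim that $x=x^0$ satisfies
$$x(\top)\ge\frac1{195}\exp\Big(-\frac{140R}{\sqrt{\kappa V}}\Big).\tag{11}$$

Let $y_k$ be the projection of $x$ onto $\mathcal C_k$. The optimality condition for $x$ is
$$(1+\gamma)x=\mathbb E_ky_k+\gamma b.\tag{12}$$
In particular, $x\ge0$.

We use the standard averaging property of isotonic projections. If $s$ is a value of $y_k$, adding a small multiple of $1_{\{y_k=s\}}$ keeps $y_k$ in the cone, provided that $s>0$ or the multiple is positive. So the mean of $x$ on $\{y_k=s\}$ equals $s$ when $s>0$, and is at most $0$ when $s=0$. Since $x\ge0$, it follows that
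$$\mathbb E_\nu[x\mid y_k]=y_k.\tag{13}$$
Averaging (12) now gives $\mathbb E_\nu y_k=\mathbb E_\nu x=\nu(\bot)$. The function $y_k$ is largest at $\bot$, so $y_k(\bot)\ge1/5$.

Fix $\beta>0$ and let $\ell_k=\ln(\beta+y_k)$. By (13) and (12), respectively,
$$\mathbb E_\nu\frac{\beta+x}{\beta+y_k}=1,\qquad\mathbb E_k\frac{\beta+y_k}{\beta+x}\le1+\gamma.$$
The inequality $\ln^2s\le s+1/s-2$ then gives
$$\mathbb E_\nu\operatorname{Var}_k\ell_k\le\mathbb E_\nu\mathbb E_k\big(\ell_k-\ln(\beta+x)\big)^2\le\gamma.\tag{14}$$

We next extract a code from the functions $\ell_k$. Extend $y_k$ to $\{0,\dots,K\}^{B_R}$ by
$$y_k(\omega')=\max\{y_k(\omega):\ \omega\in\Omega,\ \omega_i\ge\omega_i'\text{ for all }i\in S_k\cap B_R\}.$$
The set is nonempty because it includes $\omega=\top$, and the extension agrees with $y_k$ on $\Omega$. For $s\in\mathbb R^{B_R}$, let $\psi_k(s)=\mathbb E_\zeta\,\ell_k([s+\zeta])$, with the bracket applied to each coordinate. This function is smooth, has bounded gradient, is nonincreasing in each coordinate, and depends only on the coordinates in $S_k$.

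Evaluate it at $s_i=\tau+\langle z_i,\xi\rangle$, and put
$$\lambda_{ki}=-5K\,\mathbb E_{\tau,\xi}\,\partial_i\psi_k(s)\ge0,\qquad\Lambda_k=\sum_i\lambda_{ki}.$$
Integration over $\tau$ and the chain rule give, respectively,
$$\Lambda_k=\ell_k(\bot)-\ell_k(\top),\qquad\sum_i\lambda_{ki}z_i=-5K\,\mathbb E_{\tau,\xi}\nabla_\xi\big[\psi_k(s)\big].$$
For each $\tau$, apply (b) to $\psi_k(s)-\mathbb E_l\psi_l(s)$ as a function of $\xi$. Jensen's inequality in $\tau$ and in $\zeta$, followed by (14), yields
$$\operatorname{Var}_k\sum_i\lambda_{ki}z_i\le25K^2\,\mathbb E_{\tau,\xi}\operatorname{Var}_k\psi_k(s)\le25K^2\gamma.\tag{15}$$
By (14), the variances of $\ell_k(\bot)$ and $\ell_k(\top)$ are at most $5\gamma$. Hence $\operatorname{Var}_k\Lambda_k\le20\gamma$.

Choose a code $w$ with $\lambda_{ki}=\Lambda_kw_{ki}$, where $w_k$ is arbitrary if $\Lambda_k=0$. With $\Lambda=\mathbb E_k\Lambda_k$, we have
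$$\Lambda\,w_k(z)=\sum_i\lambda_{ki}z_i+(\Lambda-\Lambda_k)\,w_k(z).$$
Take standard deviations over $k$. The definition of $V$, (15) and $\|w_k(z)\|\le K/2$ give
$$\Lambda\sqrt V\le(5+\sqrt5)K\sqrt\gamma\le8K\sqrt\gamma.$$
By Jensen's inequality,
$$\beta+\mathbb E_ky_k(\top)=\mathbb E_k\big[(\beta+y_k(\bot))e^{-\Lambda_k}\big]\ge\tfrac15e^{-\Lambda}\ge\tfrac15e^{-8K\sqrt{\gamma/V}}.$$
Let $\beta\to0$ and use (12). Since $K\le2R$ and $\gamma\le\min\{38,76/\kappa\}$, we obtain (11).

As $\eta\to0$, the objectives defining $x^\eta$ converge uniformly on bounded sets, and they are uniformly strongly convex. Thus $x^\eta\to x^0$. Fix $\eta>0$ such that
$$x^\eta(\top)-\eta\ge\tfrac12x^0(\top).\tag{16}$$

### Step 3: The losses

We hide the coordinates by a random rotation, a standard device in oracle lower bounds [21]. Let $(e_\omega)_{\omega\in\Omega}$ be a uniformly random orthonormal family in $\mathbb R^N$. Define $U:\mathbb R^N\to L^2(\nu)$ by $(Ux)(\omega)=\langle e_\omega,x\rangle/\sqrt{\nu(\omega)}$. Its adjoint $U^*$ is an isometry, and $U^*b=\sqrt{\nu(\bot)}\,e_\bot$.

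The function $\phi_k(x)=\frac12D_k^\eta(Ux)$ is convex, has a $1$-Lipschitz gradient, and satisfies $0\le\phi_k(x)\le\|x\|^2/2$. To make distant queries uninformative, define
$$F_k(x)=\max_{0\le\alpha\le1}\big\{(1-\alpha)\phi_k(x)+\alpha(\|x\|^2-4)-2\alpha^2\big\},$$
$$f_k(x)=\frac\mu\gamma F_k(x)+\frac\mu2\|x-U^*b\|^2.$$
The function $F_k$ is convex and at least $\phi_k$. It equals $\phi_k$ for $\|x\|\le2$, and it equals $\|x\|^2-6$ for $\|x\|\ge4$.

The maximizing $\alpha$ is $(\|x\|^2-4-\phi_k(x))/4$ clipped to $[0,1]$, and $\nabla F_k=(1-\alpha)\nabla\phi_k+2\alpha x$. On the ball $\|x\|\le4$ we have $\|2x-\nabla\phi_k\|\le12$, so $\alpha$ is $3$-Lipschitz there. Hence $\nabla F_k$ is Lipschitz with constant $2+3\cdot12=38$. Since $38\mu/\gamma+\mu=L$, the losses belong to the class of Section II.

With $\phi_k$ in place of $F_k$, the minimizer of the average loss is $U^*x^\eta$. Comparison with the point $0$ shows that its norm is at most $2$. Therefore $x^*=U^*x^\eta$ also minimizes $f$. Moreover,
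$$0<\delta(0)\le f(0)\le\mu/2.\tag{17}$$

### Step 4: What a method can learn

Fix a method with $T$ iterations and a straggler pattern. An *action* is a pair $(i,t)$ with $I_i^t=1$ and $1\le t\le T$. The output is an additional, final action $(o,T+1)$. A *chain* is a sequence of actions with strictly increasing times in which consecutive devices are equal or adjacent. The *depth* of an action is the largest number of actions in a chain ending at it.

Call an action *relevant* if it lies on a chain ending at the final action. Only the answers obtained in relevant actions affect the output. Suppose that the final action has depth at most $R$. Then all relevant actions take place in $B_R$.

To a relevant action of depth $h$ at device $i$, attach the set $A=\{\omega:\omega_i\le h\}$. By (9), these sets increase along chains. They all contain $\bot$, and the set of the final action does not contain $\top$.

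Consider a modified execution in which each relevant action is answered from the functions $f_k^A$, obtained from $f_k$ by replacing $Ux$ with $1_AUx$. These functions depend only on $(e_\omega)_{\omega\in A}$. By induction on time, every point $x$ selected in a relevant action, including the output, is determined by the seed and $(e_\omega)_{\omega\in A}$.

Given this information, each $e_\omega$ with $\omega\notin A$ is uniform on the unit sphere of a subspace of dimension at least $N-|\Omega|$. By Markov's inequality,
$$\Pr\big(\|x\|\le4,\ |(Ux)(\omega)|\ge\eta\big)\le\frac{16}{\nu(\omega)\,\eta^2\,(N-|\Omega|)}.$$
The number of selected points is bounded independently of $N$. So we can fix $N$, independently of the pattern, such that the following event has probability at least $1/2$: every point selected in a relevant action satisfies either $\|x\|>4$, or $|Ux|<\eta$ outside the set $A$ of that action.

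On this event, $f_k^A=f_k$ near every such query, for every loss stored by the querying device. This follows from $F_k=\|x\|^2-6$ in the first case and from (10) in the second. By induction, the modified and the true execution have the same output $\hat x$.

Either $\|\hat x\|>4$, so that $\|\hat x-x^*\|\ge2$, or else
$$\|\hat x-x^*\|\ge\sqrt{\nu(\top)}\,\big(x^\eta(\top)-\eta\big).$$
Combine this with (11), (16), (17) and strong convexity. For every pattern whose final action has depth at most $R$, we obtain, with probability at least $1/2$ over $U$ and the seed,
$$\frac{\delta(\hat x)}{\delta(0)}\ge10^{-6}\exp\Big(-\frac{280R}{\sqrt{\kappa V}}\Big).\tag{18}$$

### Step 5: Replacing $V$ by $c(1+V)$

Now take any admissible pair, with value $V\ge0$. Form a doubled network with devices $(i,\sigma)$, where $\sigma=\pm1$. Two distinct devices $(i,\sigma)$ and $(j,\sigma')$ are adjacent if $i$ and $j$ are equal or adjacent. Subset $(k,\sigma)$ is stored on $S_k\times\{\sigma\}$. Both copies of $i$ follow the straggler pattern of $i$, and $(o,+1)$ outputs. Depths are unchanged, and the ball of radius $R$ is $B_R\times\{\pm1\}$.

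The doubled network can simulate the original method on the losses $f_k=\frac12(f_{k,+1}+f_{k,-1})$. Both copies of $i$ query the points that $i$ would query, and they send everything they know to all their neighbors.

With an independent cosine variable $\xi_0$, put
$$z'_{(i,\sigma)}=\frac1{2\sqrt2}\Big(z_i,\frac\sigma{4\pi}\Big),\qquad\xi'=\sqrt2\,(\xi,\xi_0).$$
Condition (a) holds because $\frac12(\frac12+\frac12)=\frac12$. Condition (b) follows by applying it to $\xi$ and to $\xi_0$ separately, since the scaling by $\sqrt2$ absorbs the resulting factor two. The value of this pair is at least $\frac18\big(V+\frac1{16\pi^2}\big)$. Steps 1–4 for the doubled network therefore give (18) for the original network, with $c(1+V)$ in place of $V$.

### Step 6: Conclusion

Take a method as in Definition 1 with $T=T^*$, and let $R=\lceil6\bar qT\rceil$. The final action has depth greater than $R$ only if a chain of $R$ actions precedes it. This is impossible if $\bar q=1$. Otherwise its probability is at most
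$$\binom TR(\Delta+1)^Rq^R\le(e/6)^R\le\tfrac12.$$

Suppose that some subset $k$ has no holder in $B_R$. In dimension one, take $f_k(x)=\frac\mu2(x-\sigma m)^2$ with a random sign $\sigma$, and $f_l(x)=\frac\mu2x^2$ for $l\ne k$. Then $\delta(\hat x)/\delta(0)=(\hat x-\sigma)^2$. When the depth is at most $R$, the output is independent of $\sigma$. The expected ratio is thus at least $1/2>\epsilon$, a contradiction. Hence $\Gamma_R<\infty$.

Averaging the bound of Step 5 over the straggler patterns gives
$$\epsilon\ge\tfrac14\,10^{-6}\exp\Big(-\frac{CR}{\sqrt{\kappa(1+V)}}\Big).$$
For small $\epsilon_0$, this implies $R\ge c\sqrt{\kappa(1+V)}\ln(1/\epsilon)$. The pair with $z=0$ then shows that $R\ge2$, after decreasing $\epsilon_0$ if necessary. Therefore $R\le12\bar qT$.

## Appendix E: Proof of Lemma 5

Fix $o$ and $R\ge r_o$, so that $r_i\le2R$ on $B_R$. Let $Q_1,Q_2,\dots$ be the teams contained in $B_{9R}$, with diameters $\rho_j\ge1$. Let $\mathcal N(s)$ be the number of these teams with $\rho_j\le s$, and put $\Sigma=\sum_j\rho_j^{-2}$.

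*There are many small teams.* The greedy rule has the following property: every set of $v$ devices with diameter at most $s$ meets a team of diameter at most $s$.

Let $r\le2R$ and $A_r=\{i\in B_R:r_i\le r\}$. A team of diameter at most $4r$ that meets $A_r$ lies in $B_{9R}$. Such teams thus contain at most $v\mathcal N(4r)$ devices of $A_r$.

Consider the remaining devices $i\in A_r$. Each ball $B(i,r)$ meets a team of diameter at most $2r$, and this team lies in $B_{7R}$. The remaining devices within distance $r$ of one such team form a set of diameter at most $4r$. By the greedy property, there are fewer than $v$ of them.

Hence $|A_r|\le2v\mathcal N(4r)$. This also holds for $r>2R$, since $A_r$ then stops growing. Integrating against $2r^{-3}\,dr$ gives
$$H_R\le32\,\Sigma.\tag{19}$$

*The code.* Let $i_j(k)$ be the holder of subset $k$ in team $Q_j$, and give it the weight $\alpha_j=\rho_j^{-2}/\Sigma$. On $Q_j$, any embedding has the form $z_i=z^{(j)}+\rho_js_i$ with $\|s_i\|\le1$. Thus
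$$\operatorname{Var}_kw_k(z)=\operatorname{Var}_k\sum_j\alpha_j\rho_j\,s_{i_j(k)}.$$
The $\pi/2$ theorem [22] states that, for a positive semidefinite matrix $M$,
$$\max_{\|s_i\|\le1}\sum_{i,l}M_{il}\langle s_i,s_l\rangle\le\frac\pi2\max_{s_i=\pm1}\sum_{i,l}M_{il}s_is_l.$$
So it suffices to bound the variance for signs $s_i$.

Fix the signs, let $\bar s_j$ be their mean on $Q_j$, and define $X^j\in\mathbb R^m$ by $X^j_k=s_{i_j(k)}-\bar s_j$. Its entries are sampled without replacement. By negative association [23], $\mathbb E\prod_kh_k(X_k^j)\le\prod_k\mathbb E\,h_k(X_k^j)$ for nonnegative functions $h_k$ that are all nondecreasing or all nonincreasing.

Split $g\in\mathbb R^m$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma give
$$\mathbb E\,e^{\langle g,X^j\rangle}\le\big(\mathbb E\,e^{2\langle g_+,X^j\rangle}\,\mathbb E\,e^{-2\langle g_-,X^j\rangle}\big)^{1/2}\le e^{\|g\|^2}.$$
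The teams are independent, and $\sum_j\alpha_j^2\rho_j^2=1/\Sigma$. So $Y=\sum_j\alpha_j\rho_jX^j$ satisfies $\mathbb E\,e^{\langle g,Y\rangle}\le e^{\|g\|^2/\Sigma}$. Averaging over a Gaussian $g$ with covariance $(\Sigma/4)I$ gives $\mathbb E\,e^{\Sigma\|Y\|^2/8}\le2^{m/2}$. Therefore
$$\Pr\big(\|Y\|^2/m>32/\Sigma\big)\le2^{m/2}e^{-4m}.$$

There are at most $2^n$ sign vectors and $n^2$ distinct balls, and $n^22^{n+m/2}e^{-4m}<0.02$ for $m\ge n\ge2$. The variance in question is at most $\|Y\|^2/m$. With probability at least $0.98$, we thus have $\Gamma_{9R}\le16\pi/\Sigma$ for all $o$ and $R$. The lemma follows from (19).

## Appendix F: Proof of Lemma 6

Since $B_R$ holds all subsets, $|B_R|\ge4v$. Hence $R\ge r_o$, and $r_i\le2R$ on $B_R$. We build an embedding from the random partitions of [24], analyzed as in [25]. Let $K=\lceil\log_2v\rceil$.

*Partitions.* Consider each power of two $s\ge1$ for which $A_s=\{i\in B_R:s\le r_i<2s\}$ is nonempty, and put $t=s/(8K)$. Draw $l$ uniformly from $\{1,\dots,K\}$, and order the devices uniformly at random. Assign each device to the first device within distance $(2l-1)t$ of it. The resulting cells have diameter less than $s/2$.

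Let $i\in A_s$. The ball $B(i,t)$ lies in one cell whenever the first device of $B(i,2lt)$ belongs to $B(i,(2l-2)t)$. By the inequality of arithmetic and geometric means, this has probability
$$\frac1K\sum_{l=1}^K\frac{|B(i,(2l-2)t)|}{|B(i,2lt)|}\ge|B(i,s/4)|^{-1/K}\ge v^{-1/K}\ge\frac12.\tag{20}$$

Keep only the cells that meet $A_s$. Each has fewer than $v$ devices, and its members $j$ lie in $B_{2R}$ and satisfy $s/2<r_j<3s$. Merge the kept cells into groups of fewer than $2v$ devices, so that at most one group has fewer than $v$ devices. Write $s_P$ for the scale of a group $P$. Over all scales, each device belongs to at most three groups.

*Counting the groups.* Let $r_*=\min_{i\in B_R}r_i\le R$. The ball of radius $r_*$ around a minimizer lies in $B_{2R}$ and contains at least $v$ devices, each with $r_j\le2r_*$. Thus $r_*^{-2}\le4H_{2R}$. With sums over powers of two $s$,
$$\sum_P\frac1{s_P^2}\le\sum_{s>r_*/2}\frac1{s^2}+\frac1v\sum_{j\in B_{2R}}\ \sum_{s>r_j/3}\frac1{s^2}\le\frac{16}{3r_*^2}+12H_{2R}\le34H_{2R}.\tag{21}$$

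*The embedding.* Let $\phi_P(i)$ be the distance from $i$ to the complement of $P$. Across an edge, at most six of these functions change, each by at most one. Hence $z_i=(\phi_P(i))_P/\sqrt6$ is an embedding.

Let $w$ attain $\Gamma_R$. A group stores at most $m/2$ subsets, so $w_k(\phi_P)=0$ for at least half of the indices $k$. It follows that $\operatorname{Var}_kw_k(\phi_P)\ge\frac12\bar w(\phi_P)^2$. By Cauchy–Schwarz and (21),
$$\Gamma_R\ge\frac1{12}\sum_P\bar w(\phi_P)^2\ge\frac1{408\,H_{2R}}\Big(\sum_P\frac{\bar w(\phi_P)}{s_P}\Big)^2.$$

By (20), every $i\in B_R$ satisfies $\mathbb E\sum_P\phi_P(i)/s_P\ge1/(16K)$. Since $\bar w$ is a probability vector on $B_R$, some outcome of the partitions makes the sum in parentheses at least $1/(16K)$. Therefore $\Gamma_R\ge c/(K^2H_{2R})$, which proves the lemma.
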